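# On the $O(1/n)$ Rate of the Worst Tie-Line Mismatch of the Auxiliary Problem Principle in Lossless, Capacity-Limited Multi-Area Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ergodic $O(1/n)$ rate of the auxiliary problem principle (APP) is a Euclidean estimate. On a system with $N$ tie-lines, it bounds the worst tie-line mismatch by $O(\sqrt N/n)$. We prove that $\sqrt N$ can be replaced by $\log^9N$, with no change to the algorithm. The result holds for feasible dispatch problems with separable convex costs, one balance equation per area, and lossless tie-lines of bounded capacity, on any network. The remaining constant depends only on the APP parameters, the largest capacity and the largest initial price error. The proof is an approximate maximum principle for the multipliers. No deterministic method that communicates only between neighbouring areas can improve the worst-case bound by more than logarithmic factors. For general convex area constraints, APP can attain the factor $\sqrt N$.

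**Keywords:** auxiliary problem principle; maximum principle; convergence rate; network flow

## 1. Introduction

Cohen's auxiliary problem principle [1] lets the areas of a power system compute a joint dispatch while exchanging only tie-line flows [2]. Ren and Chen [3] proved its ergodic $O(1/n)$ rate and tested it on two areas joined by one tie-line of limited capacity. We consider their dispatch model on an arbitrary network with $N$ tie-lines, parallel lines being allowed.

A line $e$ joining areas $i$ and $i'$ has two *ends*, $a=(i,e)$ and $a'=(i',e)$. Let $X_a$ be the export scheduled by area $i$ on $e$. The problem is

$$\min\Big\{\sum_g f_g(P_g)+\sum_a f_a(X_a)\ \Big|\ r_e(X):=X_a+X_{a'}=0\ \ \forall e,\quad (P,X)_i\in\Omega_i\ \ \forall i\Big\},\tag{1}$$

$$\Omega_i=\Big\{\sum_{g\text{ in }i}P_g-\sum_{a\text{ at }i}X_a=d_i,\quad P_g\in I_g,\quad X_a\in I_a\Big\}.\tag{2}$$

Here $f_g,f_a:\mathbb R\to\mathbb R$ are convex, $I_g$ and $I_a$ are compact intervals, and $I_a\subseteq[-U,U]$ with $U>0$. We assume that (1) is feasible. Its constraints are polyhedral, so it has a solution $(P^*,X^*)$ with a multiplier $\lambda^*$ for $r(X)=0$.

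Fix $\beta\ge2c>0$ and a starting point with $|X^0_a|\le U$, and write $r^k=r(X^k)$. The APP scheme is

$$(P,X)_i^{k+1}\in\arg\min_{\Omega_i}\Big\{\sum_{g\text{ in }i}f_g(P_g)+\sum_{a=(i,e)}\Big[f_a(X_a)+\tfrac\beta2(X_a-X_a^k)^2+(cr_e^k-\lambda_e^k)X_a\Big]\Big\},\tag{3}$$

$$\lambda^{k+1}=\lambda^k-cr^{k+1}.\tag{4}$$

For $\beta=2c$ this is the message-passing form of the alternating direction method of multipliers (ADMM) [4]. By (4), the average $\tilde X^n=\frac1n\sum_{k=1}^nX^k$ satisfies

$$r(\tilde X^n)=\frac{\lambda^0-\lambda^n}{cn}.\tag{5}$$

In 2011 and 2012, Chambolle and Pock [5] and He and Yuan [6] proved ergodic $O(1/n)$ rates for primal-dual splitting and ADMM. The rate for APP followed in 2016 [3]. These analyses are Euclidean. With $\Lambda=\|\lambda^0-\lambda^*\|_\infty$, they give

$$\|\lambda^n-\lambda^*\|_2^2\le N(\Lambda^2+8\beta cU^2),$$

and hence a worst-line mismatch of order $\sqrt N/n$. The worst line matters because an operator needs every line to be balanced within tolerance [7].

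A polynomial loss of this kind is usually attributed to the geometry of the box, on which every strongly convex regularizer has a large range [8]. In 2017, Sherman [9] avoided the loss for box-constrained $\ell_\infty$ regression by designing an algorithm with an area-convex regularizer. In 2023, Jambulapati and Tian [10] sharpened his iteration bound to $O(\epsilon^{-1}\log N)$.

In this paper we ask whether the unmodified APP actually suffers the loss on (1). It does not. We prove that

$$\|r(\tilde X^n)\|_\infty\le\frac{3\Lambda+C\beta U\log^9(N\beta/c)}{cn}\qquad\text{for all }n\ge1.\tag{6}$$

Throughout, $\log=\log_2$ and $C$ denotes absolute constants. No smoothness, strict feasibility or degree bound is assumed, and lines may be congested. The methods of [9,10] have fewer logarithms and allow general matrices. To our knowledge, however, no bound of the form $\mathrm{polylog}(N)/n$ was known for plain APP or ADMM on general networks, even with zero costs.

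## 2. The Price Analysis of APP

By (5), it suffices to bound the multipliers in the max norm. We first write the iteration as a system of equations on the network.

Let $\bar f_g$ and $\bar f_a$ be the costs plus the indicator functions of $I_g$ and $I_a$. Let $\pi_i^k$ and $\pi_i^*$ be multipliers of the balance equation in (3) and (1). In view of (4), the optimality conditions for $k\ge1$ are

$$\pi_i^k\in\partial\bar f_g(P_g^k),\qquad \zeta_a^k:=\lambda_e^k-\pi_i^k-\beta(X_a^k-X_a^{k-1})+c(r_e^k-r_e^{k-1})\in\partial\bar f_a(X_a^k).$$

The same inclusions hold at the solution, with $\zeta_a^*=\lambda_e^*-\pi_i^*$. Put $\gamma=c/\beta\le\frac12$, $\Lambda_0=\Lambda/(2\beta U)$, and

$$\phi_e=\frac{\lambda_e-\lambda_e^*}{2\beta U},\quad \phi_i=\frac{\pi_i-\pi_i^*}{2\beta U},\quad h_a=\frac{\zeta_a-\zeta_a^*}{2\beta U},\quad y_a=\frac{X_a-X_a^*}{2U},$$

$$p_i=\sum_{a\text{ at }i}y_a,\qquad z_a=(1-\gamma)y_a-\gamma y_{a'}.$$

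Thus $(z_a,z_{a'})^T=M_0(y_a,y_{a'})^T$, where $M_0$ is symmetric and $0\preceq M_0\preceq I$.

We call both areas and lines *nodes*. For a function $\varphi$ on nodes and an end $a=(i,e)$, write $\nabla\varphi_a=\varphi_e-\varphi_i$. Write also $\Delta\varphi^k=\varphi^k-\varphi^{k-1}$. In a sum over $a$, the letters $i$ and $e$ denote the area and the line of $a$. Then

$$\sum_a\varphi_ey_a=\sum_a\nabla\varphi_a\,y_a+\sum_i\varphi_ip_i.\tag{7}$$

**Lemma 1.** *We have $|y_a^k|,|z_a^k|\le1$ for $k\ge0$. For $k,l\ge1$,*

$$\Delta\phi_e^k=-\gamma(y_a^k+y_{a'}^k),\qquad \nabla\phi_a^k=\Delta z_a^k+h_a^k,\tag{8}$$

$$\phi_i^kp_i^k\ge0,\quad h_a^ky_a^k\ge0,\quad(\phi_i^k-\phi_i^l)(p_i^k-p_i^l)\ge0,\quad(h_a^k-h_a^l)(y_a^k-y_a^l)\ge0,\tag{9}$$

$$h_a^ky_a^l\le h_a^ky_a^k+h_a^ly_a^l.\tag{10}$$

**Proof of Lemma 1.** The bounds and (8) follow from the definitions. Since $2Up_i=\sum_{g\text{ in }i}(P_g-P_g^*)$, (9) is the monotonicity of subdifferentials.

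For (10), we may assume by symmetry that $h_a^k>0$ and $y_a^l>0$. If $y_a^l\le y_a^k$, the left side is at most $h_a^ky_a^k$. Otherwise $h_a^k\le h_a^l$, and it is at most $h_a^ly_a^l$. □

Without the term $\Delta z$, relations (8) and (9) would give an exact maximum principle. This term telescopes when tested against a quadratic function of $\phi$, but not against a function that detects only high prices. We therefore expand the test function to second order around a *proxy* for $\phi$ that varies little. The resulting estimate produces a better proxy on a smaller range of prices, and the process is repeated.

The iteration over levels follows De Giorgi [11], and comparing two times through one convex function is in the spirit of Kruzhkov [12]. The new proxy is built by the wavelet shrinkage of Donoho and Johnstone [13].

Fix a horizon $n=2^q$ and put

$$\ell=\lceil\log(Nn)\rceil+10,\qquad A=10\ell^2,\qquad L=C_*\ell^8.$$

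The number $C_*\ge10$ is chosen in Lemma 4. No constant in this section depends on it.

For a sequence $\varphi\ge0$ on $\{1,\dots,n\}$, let $(K\varphi)^k=\sum_{l=1}^n\varphi^l/(1+|k-l|)$. Then

$$K1\le2\ell,\qquad K^2\varphi\le4\ell\,K\varphi,\qquad \sum_{J\ni k}\operatorname{mean}_J\varphi\le2(K\varphi)^k,\tag{11}$$

where $J$ runs over the dyadic intervals. The second bound follows from the first and the identity $\frac1{uv}=\frac1{u+v}(\frac1u+\frac1v)$. The third holds because an interval containing $k$ and $l$ has at least $1+|k-l|$ elements.

A *window* is an interval $W=[s,s']$ with $s>\Lambda_0$ and length at most $41\ell L$. Let $W_j=[s+jL,s'-jL]$, and let $[x]_W$ be the projection of $x$ on $W$. Put $m_a^k(W)=|y_a^k|$ if the segment between $\phi_i^k$ and $\phi_e^k$ meets $W$, and $m_a^k(W)=0$ otherwise.

A *proxy* is an array $\xi$ with $|\xi_v^k-\phi_v^k|\le A$ for all nodes $v$ and $1\le k\le n$. For $k\le0$ we set $\xi_e^k=\phi_e^k=\phi_e^0$, $\xi_i^k=\phi_i^k=0$, $y^k=y^0$ and $h^k=0$. These prices lie below every window. For $t\in[0,1]$, let $\xi_a(t)=\xi_i+t\nabla\xi_a$, and define $\phi_a(t)$ likewise.

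The *cost* of $\xi$ on $W$ is $Q(\xi,W)=Q_1+Q_2+Q_3$, where $k$ runs from $1$ to $n$ and

$$Q_1=\frac1\gamma\sum_{k,e}\big|\Delta[\xi_e^k]_W\big|,\qquad Q_2=\sum_{k,a}\big|(\nabla[\xi^k]_W)_a\big|\,(Km_a(W))^k,\qquad Q_3=\sum_{k,i}p_i^k\,\mathbf 1[\phi_i^k\ge s].$$

All terms are nonnegative by (9), and none increases when $W$ shrinks. As $Q_3$ does not involve $\xi$, we also write it as $Q_3(W)$.

Finally, for a window of length at least $6L$, fix a smooth function $\chi_W$ that vanishes to the left of $W_2$ and satisfies

$$\mathbf 1_{W_3}\le\chi_W'\le\mathbf 1_{W_2},\qquad|\chi_W''|\le C/L,\qquad|\chi_W'''|\le C/L^2.$$

**Lemma 2.** *Let $\xi$ be a proxy, let $W$ be a window of length at least $21L$, and let $V=W_5$. Put $w_a^k=|h_a^k|\cdot|\{t\in[0,1]:\xi_a^k(t)\in V\}|$. Then*

$$\sum_{k,a}w_a^k\,(Km_a(V))^k+Q_3(V)\le\frac{C\ell^7}{L}\,Q(\xi,W).\tag{12}$$

**Proof of Lemma 2.** Write $Q=Q(\xi,W)$, $\chi=\chi_W$ and $m=m(W)$.

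*Step 1: the test function.* Take a smooth convex $\Psi$ that vanishes on $(-\infty,s+L]$, with $\Psi''=C_1\ell$ on $[s+2L,\infty)$ and $|\Psi'''|\le C\ell/L$. Define

$$F(x_1,x_2)=\Psi(x_1)+\Psi(x_2)-\chi(x_1)\chi(x_2).$$

We have $|\chi''(x_1)\chi(x_2)|\le C\ell$. So for a large absolute $C_1$, the partial derivatives of $F$ have the following properties.

- (a) $F_{jj}\ge5\cdot\mathbf 1[x_j\ge s+2L]$ and $F_{12}=-\chi'(x_1)\chi'(x_2)$. Hence $F$ is convex. It vanishes near the origin, so $F\ge0$.
- (b) Every derivative involving the index $j$ vanishes when $x_j\le s+L$. Hence $F_j\ge0$, and $F_j\ge L$ when $x_j\ge s+3L$.
- (c) Third derivatives are bounded by $\kappa=C\ell/L$. Those involving the index $j$ vanish unless $x_j\in W_1$.

Fix a lag $\tau\in\{0,\dots,n-1\}$. Bold letters denote pairs, such as $\boldsymbol\phi^k=(\phi^k,\phi^{k-\tau})$. At each node put

$$H=D^2F(\boldsymbol\xi),\qquad\boldsymbol\psi=DF(\boldsymbol\xi)+H(\boldsymbol\phi-\boldsymbol\xi).$$

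When $k\le\tau$, all derivatives of $F$ in its second variable vanish at the points used below, by (b). Lemma 1 is therefore needed only at positive times.

*Step 2: summation in time.* Let $T(\boldsymbol\xi,\mathbf x)$ be the second-order Taylor polynomial of $F$ at $\boldsymbol\xi$, evaluated at $\mathbf x$. It is convex in $\mathbf x$, and

$$\partial T/\partial\xi_j=\tfrac12(\mathbf x-\boldsymbol\xi)^TD^2F_j(\boldsymbol\xi)(\mathbf x-\boldsymbol\xi).$$

Put $T_e^k=T(\boldsymbol\xi_e^k,\boldsymbol\phi_e^k)$. Since $|\Delta\phi_e^k|\le1$, property (c) gives

$$\Delta T_e^k\le\boldsymbol\psi_e^k\cdot\Delta\boldsymbol\phi_e^k+C\kappa A^2\big\|\Delta[\boldsymbol\xi_e^k]_W\big\|_1.$$

We have $T_e^0=0$. Also $T_e^n=0$ unless a component of $\boldsymbol\xi_e^n$ exceeds $s+L$. In that case $\sum_k|\Delta[\xi_e^k]_W|\ge L\ge A$, while $T_e^n\ge F(\boldsymbol\phi_e^n)-C\kappa A^3\ge-C\kappa A^3$. Summing over $k$ and $e$, and using (8) and (7), we obtain

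$$\sum_{k,a}\nabla\boldsymbol\psi_a^k\cdot\mathbf y_a^k+\sum_{k,i}\boldsymbol\psi_i^k\cdot\mathbf p_i^k\le C\kappa A^2Q.\tag{13}$$

*Step 3: the areas.* Consider the $j$th components at an area. If $\phi_j<s$, then $\psi_j=0$ by (b). If $\phi_j\ge s$, then $p_j\ge0$ and $\psi_j\ge F_j(\boldsymbol\phi)-C\kappa A^2$. Hence

$$\sum_{k,i}\boldsymbol\psi_i^k\cdot\mathbf p_i^k\ge L\,Q_3(W_3)-C\kappa A^2Q.\tag{14}$$

*Step 4: the ends.* Let $\bar H_a=\int_0^1D^2F(\boldsymbol\xi_a(t))\,dt$ and $\delta_a^k=|(\nabla[\xi^k]_W)_a|$. Along the segment $(\boldsymbol\xi_a(t),\boldsymbol\phi_a(t))$,

$$\frac{d\psi_j}{dt}=\sum_{j'}F_{jj'}\nabla\phi_{j'}+\sum_{j',j''}F_{jj'j''}\,(\phi_{j'}-\xi_{j'})\,\nabla\xi_{j''}.$$

Integrate, substitute (8), and replace $\bar H_a$ by $H_e$ in front of $\Delta\mathbf z$. This gives

$$\nabla\boldsymbol\psi_a=H_e\Delta\mathbf z_a+\bar H_a\mathbf h_a+\mathbf R_a,\qquad|\mathbf R_a^k\cdot\mathbf y_a^k|\le C\kappa A\,(m_a^k+m_a^{k-\tau})(\delta_a^k+\delta_a^{k-\tau}).\tag{15}$$

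To check the bound, note that both contributions to $R_j$ are integrals of $F_{jj'j''}\nabla\xi_{j''}$ against factors bounded by $A$. By (c), the integrand vanishes unless $\xi_j(t)\in W_1$, which forces $\phi_j(t)\in W$. It also vanishes unless $\xi_{j''}(t)\in W$, and $\int_0^1\mathbf 1[\xi_a^k(t)\in W]\,|\nabla\xi_a^k|\,dt=\delta_a^k$.

Consider the first term of (15). Let $\mathcal B_k$ be the positive semidefinite quadratic form $H_e^k\otimes M_0$, acting on the four flow values of line $e$. The two ends of $e$ contribute at least $\frac12(\mathcal B_k(\mathbf y^k)-\mathcal B_k(\mathbf y^{k-1}))$ to $\sum_a\mathbf y_a^k\cdot H_e^k\Delta\mathbf z_a^k$. Since $\mathcal B_0=0$ and $|y|\le1$, summation by parts yields

$$\sum_{k,a}\mathbf y_a^k\cdot H_e^k\Delta\mathbf z_a^k\ge-C\sum_{k,e}\|\Delta H_e^k\|\ge-C\kappa Q.\tag{16}$$

For the second term, put

$$\nu_a^k=|\{t\in[0,1]:\xi_a^k(t)\ge s+2L\}|,\qquad\Gamma_a^{kl}=\int_0^1\chi'(\xi_a^k(t))\,\chi'(\xi_a^l(t))\,dt\le\min(\nu_a^k,\nu_a^l).$$

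By (10), $-h^ky^l\ge|h^ky^l|-2(h^ky^k+h^ly^l)$. So (a) gives, with $l=k-\tau$,

$$\mathbf y_a^k\cdot\bar H_a^k\mathbf h_a^k\ge\nu_a^kh_a^ky_a^k+\Gamma_a^{kl}\big(|h_a^ky_a^l|+|h_a^ly_a^k|\big).\tag{17}$$

*Step 5: summation over lags.* Insert (14)–(17) in (13). Taking $\tau=0$ and using $m\le Km$, we get

$$D+L\,Q_3(W_3)\le C\kappa A^2Q,\qquad D:=\sum_{k,a}\nu_a^kh_a^ky_a^k.\tag{18}$$

Next, sum over all $\tau$ with weights $1/(1+\tau)$. The weights sum to at most $2\ell$, and the remainders in (15) contribute at most $C\ell\kappa AQ_2$. Therefore

$$G:=\sum_{k,l,a}\frac{\Gamma_a^{kl}|h_a^k||y_a^l|}{1+|k-l|}\le C\ell\kappa A^2Q.\tag{19}$$

The sum in (12) equals $\sum_{k,l,a}w_a^km_a^l(V)/(1+|k-l|)$. We split the pairs $(l,a)$ with $m_a^l(V)\ne0$ into two classes.

If $|\nabla\phi_a^l|\le L$, then $\xi_a^l(t)\in W_3$ for all $t$, so $w_a^k\le\Gamma_a^{kl}|h_a^k|$. These pairs contribute at most $G$.

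If $|\nabla\phi_a^l|>L$, the segment $\phi_a^l(\cdot)$ contains a piece of length $L$ inside $W_4$. Thus $\nu_a^l\ge L/|\nabla\phi_a^l|$. By (8), $|h_a^l|\ge|\nabla\phi_a^l|/2$, and so $|y_a^l|\le2\nu_a^lh_a^ly_a^l/L$. Moreover, $w_a^k\le41\ell L+2$ for every $k$, because $\xi_a^k(t)\in V$ implies $\phi_a^k(t)\in W$, and $|h_a^k|\le|\nabla\phi_a^k|+2$. By (11), these pairs contribute at most $C\ell^2D$.

Since $\kappa A^2=C\ell^5/L$, inequality (12) follows from (18) and (19). □

**Lemma 3.** *Under the assumptions of Lemma 2, there is a proxy $\xi'$ such that*

$$Q(\xi',W_{10})\le C_0\Big(1+\frac{\ell^8}{L}\,Q(\xi,W)\Big),\tag{20}$$

*where $C_0$ is an absolute constant.*

**Proof of Lemma 3.** Now write $\chi=\chi_V$, $m=m(V)$ and $Y_a=Km_a$. By (11), $Y_a\le2\ell$.

*Step 1: truncation.* At each node put

$$\theta=\chi'(\xi),\qquad u=\chi(\xi)+\theta(\phi-\xi).$$

Then $u^0=0$ and $\partial u/\partial\xi=\chi''(\xi)(\phi-\xi)$. For a large absolute $C_2$, define

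$$\alpha_e^k=\frac{C_2A}{\gamma L}\big|\Delta[\xi_e^k]_V\big|,\qquad\rho_a^k=w_a^k+\alpha_e^k+\frac{C_2A}{L}\big|(\nabla[\xi^k]_V)_a\big|.$$

Integrating along segments as in Steps 2 and 4 of the previous proof, we find

$$|\Delta u_e-\theta_e\Delta\phi_e|\le\gamma\alpha_e,\qquad|\nabla u_a-\theta_e\Delta z_a|+|\Delta\theta_e|\le\rho_a,\qquad|\nabla\theta_a|\le\rho_a.\tag{21}$$

If $\theta_v\ne0$, then $\phi_v\in V$. In particular $\theta_ip_i\ge0$, and Lemma 2 gives

$$E^k:=\sum_a\rho_a^kY_a^k+\sum_e\alpha_e^k+\sum_i\theta_i^kp_i^k,\qquad E:=\sum_kE^k\le\frac{C\ell^7}{L}\,Q(\xi,W).\tag{22}$$

*Step 2: Haar coefficients.* The Haar system on $\{1,\dots,n\}$ has $n$ members. One is the constant $1$. Each of the others equals $-1$ on the left half of a dyadic interval, $+1$ on the right half, and $0$ elsewhere. Every $k$ lies in $q+1\le\ell$ supports.

For a Haar function $\omega$ with support $J$, put $\hat u_v=|J|^{-1}\sum_k\omega^ku_v^k$, so that $u_v=\sum_\omega\hat u_v\,\omega$. Put also $\sigma_a=\sum_{k\in J}\rho_a^k$.

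On any interval $J'$, summation by parts gives $|\sum_{J'}\theta_e\Delta z_a|\le2+\sum_{J'}|\Delta\theta_e|$. Hence, by (21),

$$|\nabla\hat u_a|\le\frac{4+\sigma_a}{|J|}.\tag{23}$$

Since $u^0=0$, we also have

$$\hat u_e=\sum_{k\in J}b^k\Delta u_e^k,\qquad b^k=|J|^{-1}\sum_{l\ge k}\omega^l\in[0,1].\tag{24}$$

*Step 3: large coefficients are rare.* Let $S$ be the odd function with $S(x)=\min\{1,2^{-\ell}(2^x-1)\}$ for $x\ge0$, and write $S_v=S(\hat u_v)$. We have $0\le S'\le|S|+2^{-\ell}\le2$ almost everywhere. The function $|S|+2^{-\ell}$ changes by a factor of at most $2^8$ on an interval of length $8$. Applying (23) separately for $\sigma_a\le4$ and $\sigma_a>4$, we get

$$|\nabla S_a|\le\frac{C(|S_e|+2^{-\ell}+\sigma_a)}{|J|}.\tag{25}$$

Multiply (24) by $S_e/\gamma$ and sum over $e$. By (21), (8) and (7),

$$\frac1\gamma\sum_e\hat u_eS_e\le\sum_{k\in J}\Big(\sum_a\big|\nabla(S\theta^k)_a\big|\,|y_a^k|+\sum_i\theta_i^kp_i^k+\sum_e\alpha_e^k\Big).$$

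Both $\theta_e^k$ and $\theta_i^k$ vanish unless the segment $\phi_a^k(\cdot)$ meets $V$. Therefore

$$\big|\nabla(S\theta^k)_a\big|\,|y_a^k|\le(\rho_a^k+|\nabla S_a|)\,m_a^k.$$

For $k\in J$, both $m_a^k$ and $\operatorname{mean}_Jm_a$ are at most $\min(1,Y_a^k)$. Each line has two ends, so (25) gives

$$\frac1\gamma\sum_e\hat u_eS_e\le C_3\sum_e\big(|S_e|+2^{-\ell}\big)+C\sum_{k\in J}E^k.$$

For every real $x$ we have $C_3(|S(x)|+2^{-\ell})\le xS(x)+C2^{-\ell}$. Indeed, the first term on the right suffices when $|x|\ge\max(1,2C_3)$, and the second suffices otherwise.

Since $1/\gamma\ge2$, the terms $\hat u_eS_e$ can be absorbed on the left. Now sum over $\omega$, and use $Nn2^{-\ell}\le1$ and $S(\ell+1)=1$. We obtain

$$Z:=\frac1\gamma\sum_{\omega,e}|\hat u_e|\,\mathbf 1\big[|\hat u_e|\ge\ell+1\big]\le C(1+\ell E).\tag{26}$$

*Step 4: the new proxy.* At every node put

$$\hat\eta_v=\operatorname{sign}(\hat u_v)\,(|\hat u_v|-\ell-9)_+,\qquad\eta_v=\sum_\omega\hat\eta_v\,\omega,\qquad\eta^0=0,\qquad\xi'=\phi+\eta-u.$$

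Since $|\eta-u|\le\ell(\ell+9)\le A$, the array $\xi'$ is a proxy.

On $V_3$ we have $\chi(x)=x-s_0$ for a constant $s_0$. If $\xi_v^k\in V_3$, then $\xi'=\eta+s_0$ at $(v,k)$. If $\xi_v^k<\min V_3$, then $\xi'$ and $\eta+s_0$ are both at most $\min V_3+2A\le\min V_5$ there. The case $\xi_v^k>\max V_3$ is symmetric. As $V_5=W_{10}$, it follows that

$$[\xi']_{W_{10}}=[\eta+s_0]_{W_{10}}.$$

We may thus bound the cost of $\xi'$ by the differences of $\eta$.

Each Haar function has total variation at most $4$, so $Q_1(\xi',W_{10})\le4Z$. Next, (23) implies

$$|\nabla\hat\eta_a|\le\frac{2\sigma_a+8\cdot\mathbf 1[|\hat u_e|\ge\ell+1]}{|J|}.$$

For $\sigma_a>4$ this holds because shrinkage is 1-Lipschitz. For $\sigma_a\le4$ we have $|\nabla\hat u_a|\le8/|J|$, so $\hat\eta_e$ and $\hat\eta_i$ both vanish unless $|\hat u_e|\ge\ell+1$.

By (11), $\sum_{\omega:\,J\ni k}\operatorname{mean}_JY_a\le4(KY_a)^k\le16\ell Y_a^k$. Consequently

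$$Q_2(\xi',W_{10})\le\sum_{\omega,a}\big(2\sigma_a+8\cdot\mathbf 1[|\hat u_e|\ge\ell+1]\big)\operatorname{mean}_JY_a\le32\ell E+32Z.$$

Finally, $Q_3(W_{10})\le Q_3(V)$. Combining these bounds with (12), (22) and (26) proves (20). □

## 3. The Max-Norm Rate Analysis of APP

We first iterate Lemma 3 over a finite horizon. We then show that late iterations cannot raise the prices much further.

**Lemma 4.** *For every $n\ge1$, every $k\le n$ and every line $e$,*

$$|\phi_e^k|\le\Lambda_0+C\log^9(2Nn).\tag{27}$$

**Proof of Lemma 4.** Round $n$ up to a power of two and take $C_*=\max(10,2C_0)$. Then Lemma 3 turns a cost $Q$ into a cost of at most $C_0+Q/2$.

Start with $\xi=\phi$ and the window $W$ of length $(40\ell+1)L$ whose left endpoint is $\Lambda_0+1$. By Lemma 1 and (11),

$$Q(\phi,W)\le2Nn+2Nn\cdot41\ell L\cdot2\ell+2Nn\le168\,\ell^2\,2^{\ell-10}L.$$

Apply Lemma 3 a total of $2\ell$ times. We obtain a proxy $\xi$ whose cost on the central window $W_{20\ell}$, which has length $L$, is at most

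$$2C_0+4^{-\ell}Q(\phi,W)<L.$$

Suppose that $\phi_e^k\ge\max W$ for some $e$ and some $k\le n$. Then $\xi_e^0$ lies below $W_{20\ell}$ and $\xi_e^k$ lies above it. This gives $Q_1\ge L$, a contradiction. Hence $\phi_e^k\le\Lambda_0+1+41\ell L$.

The relations of Lemma 1 are unchanged when all variables change sign, so the same bound holds for $-\phi_e^k$. □

The next lemma combines the monotonicity of residuals, due to He and Yuan for ADMM [14], with a barrier over subsets of the kind used in load balancing [15].

**Lemma 5.** *Let $n_0=\lceil N^3(2+\Lambda_0^2/\gamma)\rceil$ and $B=\max_e|\phi_e^{n_0}|$. Then $|\phi_e^k|\le B+2$ for all $e$ and all $k\ge n_0$.*

**Proof of Lemma 5.** For $v=((\phi_e),(y_a))$, define the seminorm $\|v\|_M^2=\gamma^{-1}\sum_e\phi_e^2+\sum_ay_az_a$. By (8) and (9),

$$\langle v^k,\Delta v^k\rangle_M=-\sum_i\phi_i^kp_i^k-\sum_ah_a^ky_a^k\le0.$$

Thus $\sum_k\|\Delta v^k\|_M^2\le\|v^0\|_M^2\le N(2+\Lambda_0^2/\gamma)$. The same computation for consecutive differences gives $\langle\Delta v^k,\Delta v^k-\Delta v^{k-1}\rangle_M\le0$ for $k\ge2$. So $\|\Delta v^k\|_M$ is nonincreasing. Since $M_0^2\preceq M_0$, we conclude that

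$$|\Delta z_a^k|\le\|\Delta v^k\|_M<1/N\qquad(k>n_0).$$

Put $b_j=2(N+1-j)/N$. With $I$ ranging over all sets of lines, define

$$\Phi^k=\max_I\Big\{\sum_{e\in I}(\phi_e^k-B)-\sum_{j\le|I|}b_j\Big\}\ge0.$$

Then $\Phi^{n_0}=0$. We claim that $\Phi^k\le\Phi^{k-1}$ for $k>n_0$. This is clear if the empty set is a maximizer at time $k$.

Otherwise, let $I$ be a maximizer and put $t=B+b_{|I|}-1/N>0$. Deleting or adding one line shows that $\phi_e^k\ge t+1/N$ on $I$ and $\phi_e^k\le t-1/N$ off $I$. By (8), $\phi_i^k+h_a^k>t$ when $e\in I$, and $\phi_i^k+h_a^k<t$ when $e\notin I$. Apply (9) to an area $i$:

- If $\phi_i^k\le t$, then $y_a^k\ge0$ at all its ends on lines of $I$.
- If $\phi_i^k>t$, then $p_i^k\ge0$, and $y_a^k\le0$ at all its ends on lines outside $I$.

In both cases, the sum of $y_a^k$ over the ends of $i$ on lines of $I$ is nonnegative. Hence $\sum_{e\in I}\Delta\phi_e^k\le0$, which proves the claim.

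It follows that $\Phi^k=0$, and so $\phi_e^k\le B+b_1=B+2$. The lower bound is symmetric. □

**Theorem 1.** *Let (1)–(2) be feasible, $\beta\ge2c>0$ and $\|X^0\|_\infty\le U$. Let $\lambda^*$ be any optimal multiplier and $\Lambda=\|\lambda^0-\lambda^*\|_\infty$. Then, for all $n\ge1$,*

$$\|\lambda^n-\lambda^*\|_\infty\le\min\Big\{\Lambda+C\beta U\log^9(2Nn),\ \ 2\Lambda+C\beta U\log^9(N\beta/c)\Big\}.\tag{28}$$

*In particular, the mismatch bound (6) holds.*

**Proof of Theorem 1.** The first bound is (27) multiplied by $2\beta U$. By Lemmas 4 and 5, $|\phi_e^n|\le\Lambda_0+C\log^9(2Nn_0)$ for all $n$. We have

$$\log(2Nn_0)\le C\log(N/\gamma)+2\log(1+\Lambda_0).$$

Any fixed multiple of $\log^9(1+\Lambda_0)$ is at most $\Lambda_0+C$, so the second bound follows. Then (6) follows from (5). □

**Corollary 1.** *Under the assumptions of Theorem 1, let $N_n(e)$ be the number of lines whose two areas lie within distance $n$ of the areas of $e$. Then*

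$$|r_e(\tilde X^n)|\le\frac{2\Lambda+C\beta U\log^9(2nN_n(e))}{cn}.$$

*On square grids of areas, the rate is therefore $O(\log^9(2n)/n)$, whatever the size of the grid.*

**Proof of Corollary 1.** Keep only those areas and lines. Add the optimal export on each deleted line to the load of its area. The optimal primal-dual solution restricts to one for the smaller problem. The first $n$ iterates on $e$ are unchanged, because they depend only on areas within distance $n-1$. Now apply (5) and the first bound in (28). □

## 4. Worst-Case Test Systems

We give two systems that show the limits of Theorem 1.

Call a deterministic method *$n$-local* if, on every feasible instance, it assigns to each area $i$ a point of $\Omega_i$ that depends only on the labelled data within distance $n$ of $i$. The $n$th APP average from a zero start is an example.

The next proof uses the standard comparison of trees with graphs of large girth [16]. Related locality bounds for dense subgraphs and orientations are discussed in [17].

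**Theorem 2.** *Let $n,j\ge1$ be integers. For every $n$-local method there is a feasible instance of (1)–(2), on a tree with zero costs and at most $j\,2^{n/j+4}$ lines, on which some line has mismatch at least $2U/(3j)$.*

**Proof of Theorem 2.** Let $R=\lceil n/j\rceil+1$. Take a finite 3-regular graph of girth greater than $2R+2$, which exists by [18]. Replace each edge by a path of $j$ lines with $I_a=[-U,U]$. Give the original vertices load $U$ and the new vertices load $0$, with no generators. Call this infeasible system $\mathcal G$.

For an original edge $f$, let $\mathcal T_f$ be the subdivided tree that extends $R$ original edges beyond each endpoint of $f$. It has fewer than $j2^{R+2}\le j2^{n/j+4}$ lines. Give each leaf a cost-free generator with range $[0,2U]$.

This instance is feasible. Send no flow on $f$, and send $(1-2^{-t})U$ towards $f$ on every original edge at depth $t$.

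An area on $f$ sees the same data within distance $n$ in $\mathcal G$ as in $\mathcal T_f$. So the method defines a point of $\Omega_i$ for every area of $\mathcal G$. Let $b$ be the number of original vertices. Adding the balance equations gives $\sum_er_e=-bU$, and $\mathcal G$ has $3jb/2$ lines. Some line therefore has $|r_e|\ge2U/(3j)$. If it lies on $f$, it has the same mismatch in $\mathcal T_f$. □

Take $\epsilon=1/(2j)$. By Theorem 2, guaranteeing mismatch at most $\epsilon U$ on all feasible zero-cost systems with at most $N$ lines requires

$$n>\frac{\log(2\epsilon N)-4}{2\epsilon}.$$

On these systems $\lambda^*=0$ is optimal. Theorem 1 shows that APP, with a zero start and a fixed ratio $\beta/c$, needs only $O(\epsilon^{-1}\log^9(2N))$ iterations.

The second system shows that Theorem 1 does not extend to the general convex problem of [3], even with bounded flows.

**Example 1.** Join two areas by $N\ge2$ lines, with zero costs and $\beta>2c$. Let $v=(\sqrt{N-1},1,\dots,1)$, and replace (2) by

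$$\Omega_1=\{X\in[-1,1]^N:\langle v,X\rangle=0\},\qquad\Omega_2=\{0\}.$$

The optimal multipliers are the multiples of $v$. Start from $X^0=0$ and $\lambda^0=(0,1,\dots,1)$, so that $U=\Lambda=1$ for $\lambda^*=0$.

Every $r^k$ is orthogonal to $v$, so $\langle v,\lambda^k\rangle=N-1$ for all $k$. The coupling matrices have full rank, so $\lambda^k$ converges to an optimal multiplier [3, Section 2]. The limit must be $v/2$. By (5),

$$\lim_{n\to\infty}n\,|r_1(\tilde X^n)|=\frac{\sqrt{N-1}}{2c}.$$

## 5. Conclusions

For feasible dispatch with separable convex costs, one balance equation per area and lossless lines of bounded capacity, the APP multipliers obey an approximate maximum principle. The worst mismatch of the averaged schedule is then $O(1/n)$, with a constant polylogarithmic in the number of lines. This is optimal among deterministic local methods up to logarithmic factors.

We have not optimized the exponent $9$ or the constant $C$, so the gain over $\sqrt N$ is asymptotic. The result concerns the mismatch of the averaged schedule. It gives no rate for the last iterate or for the full KKT residual, for which an ergodic $O(1/n)$ bound fails for ADMM in general [19].
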